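# The Price of a Fixed Budget in Stochastically Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the optimal rate of posterior convergence in best feasible arm identification can be guaranteed for the probability of false selection. Without constraints, the loss is known to be logarithmic in the number of arms $k$. We show that a single stochastic constraint raises it to exactly $k$ (at least $k-1$ if a feasible arm is known to exist), so that uniform allocation is minimax optimal. If the optimal rate is known up to a factor $R$, the loss is of order $\min\{k,\ln R\}$, and its worst case over $k$ lies between $\ln R$ and $\ln R+6$. The last bound is attained by a top-two type algorithm and does not depend on the number of constraints or on the variances.

## 1 Introduction

Best arm identification (BAI) asks an agent to find, from a limited number of noisy samples, the arm with the largest mean. In applications such as dose finding, a sample also reports side effects, and an arm is acceptable only if their means stay below given thresholds. Finding the best acceptable arm is called best feasible arm identification (BFAI). With a fixed budget, the criterion is the probability of false selection (PFS).

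Yang, Gao, Li and Wang (2025) proposed a top-two Thompson sampling algorithm, BFAI-TS, for this problem. Their main theorem states that its *posterior* probability of error, under the best tuning, decays at an explicit rate $\Gamma$ that no sampling rule can exceed. Their stated goal and their experiments concern the PFS. An oracle that knows the best static allocation makes the PFS decay at the same rate $\Gamma$. It is therefore natural to ask how far the guarantee can be extended from the posterior to the PFS.

We show that the largest fraction of $\Gamma$ that can be guaranteed is $1/k$, which uniform allocation already achieves. The lower bound applies to all algorithms, including BFAI-TS with any data-driven tuning. It uses arms whose objective means and constraint violations decrease together. If one of them is moved across the threshold, the arms above it are plainly infeasible and those below it are plainly worse. The oracle then spends almost all its samples on that arm, and the agent cannot do so for every arm.

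The construction needs instances of very different difficulty, and we determine how different they must be. If $\Gamma$ is known within a factor $R$, a new algorithm guarantees the exponent $\Gamma/(\ln R+6)$, while no algorithm guarantees more than $\Gamma/\ln R$ for all $k$. With no knowledge of $\Gamma$, the exponent $\Gamma/(12+3\ln^2\Gamma)$ is attainable for all $k$. No constant multiple of $\Gamma/(1+|\ln\Gamma|)$ is.

**Related literature.** For BAI with equal variances, the loss relative to the oracle is of order $\ln k$ (Audibert et al., 2010; Carpentier and Locatelli, 2016; Degenne, 2023). Goldberger (2026) used exponentially separated gaps to prove the lower bound $1+(\ln k)/8$ for all $k\ge3$. Komiyama et al. (2022) gave a general change-of-measure bound, which Komiyama et al. (2025) attained for BAI within a factor of two.

The closest work is Degenne (2023). He showed that uniform allocation loses at most a factor $k$ in any identification task. He also showed that this factor is necessary for deciding whether all means exceed a threshold. In that task one arm can certify the answer, whereas in BFAI, as in BAI, every competing arm must be ruled out. Our analysis of uniform allocation and our use of one-arm alternatives follow his paper.

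For constrained problems, Hunter and Pasupathy (2013) derived the optimal static allocation. Faizal and Nair (2022) analyzed a successive rejects algorithm, using gaps truncated at the feasibility margin of the best arm, and proved a two-arm lower bound. Mukherjee and Moharir (2026) gave gap-based bounds for a grouped variant. Bian and Tan (2025) attained the optimal posterior rate in linear BFAI without tuning. These works do not determine the attainable fraction of $\Gamma$. The general reduction of Balagopalan et al. (2026) from fixed confidence to fixed budget loses a factor logarithmic in the budget, so its bound does not give a positive exponent.

Our algorithm borrows three ideas: posterior draws with different answers (Russo, 2020), product weights on pairs of conflicting hypotheses (Golovin et al., 2010), and posterior variance as a measure of information (Russo and Van Roy, 2018). Its analysis uses the usual potential argument for exponential weights (Cesa-Bianchi and Lugosi, 2006). The main additional step is a variance inequality, Proposition C.1, which holds even though the set of instances with a given best feasible arm is not convex.

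## 2 Problem Formulation

Let $A=\{1,\dots,k\}$, with $k\ge2$. A pull of arm $i$ returns independent samples from $\mathcal N(\mu_{ij},\sigma_{ij}^2)$, $j=0,1,\dots,m$, where $m\ge1$ and the variances are known and positive. Measure $0$ is the objective. Arm $i$ is feasible if $\mu_{ij}\le\gamma_j$ for all $j\ge1$.

For $b\in A$, let $\Theta_b\subset\mathbb R^{k\times(m+1)}$ be the set of instances in which arm $b$ satisfies all constraints strictly and every other arm is infeasible or has a smaller objective mean. Let $\Theta_0$ be the set of instances with no feasible arm. These sets are open and disjoint. Write $\Theta$ for their union, and call $I^*(\mu)=b$ the answer of $\mu\in\Theta_b$. Yang et al. assume that a feasible arm exists, so we also treat the class $\Theta\setminus\Theta_0$.

Put $\|y\|_i^2=\sum_{j=0}^m y_j^2/\sigma_{ij}^2$, with inner product $\langle\cdot,\cdot\rangle_i$, and let $d_i(\mu,x)=\|\mu_i-x_i\|_i/\sqrt2$. Thus $d_i^2$ is the Kullback–Leibler divergence for one pull of arm $i$. For $\mu\in\Theta_b$, define the optimal rate and the hardness by

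$$
\Gamma(\mu)=\max_{\alpha}\inf_{x\notin\Theta_b}\sum_{i\in A}\alpha_i\,d_i(\mu,x)^2,\qquad H(\mu)=\frac1{\Gamma(\mu)},\tag{2.1}
$$

where $\alpha$ ranges over probability vectors. For $b\ge1$, a point lies outside $\Theta_b$ exactly when arm $b$ is not strictly feasible or some other feasible arm is at least as good. Minimizing over each possibility gives

$$
\Gamma(\mu)=\max_\alpha\min\left\{\alpha_b\min_{j\ge1}\frac{(\gamma_j-\mu_{bj})^2}{2\sigma_{bj}^2},\ \min_{i\ne b}\left[\frac{(\mu_{b0}-\mu_{i0})_+^2}{2(\sigma_{i0}^2/\alpha_i+\sigma_{b0}^2/\alpha_b)}+\alpha_i\sum_{j\ge1}\frac{(\mu_{ij}-\gamma_j)_+^2}{2\sigma_{ij}^2}\right]\right\}.\tag{2.2}
$$

This is the rate $\Gamma_{\beta^*}$ of Yang et al. For $b=0$, only the constraint-violation terms remain.

An algorithm may depend on the budget $n$, sample adaptively and randomize. It outputs $\hat I\in A\cup\{0\}$, and its exponent is

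$$
\Lambda(\mu)=\liminf_{n\to\infty}-\frac1n\ln \mathrm{PFS}_n(\mu),\qquad \mathrm{PFS}_n(\mu)=\mathbb P_\mu\big(\hat I\ne I^*(\mu)\big).
$$

The *price* of a class of instances is the infimum over algorithms of $\sup_\mu\Gamma(\mu)/\Lambda(\mu)$, where $\mu$ ranges over the class. The algorithm may know the class. Let $\rho_k$ be the price of $\Theta$, and let $\rho_k(R)$ be the price of $\{\mu\in\Theta:h_0\le H(\mu)\le Rh_0\}$. All our bounds hold for every $h_0>0$, every $m\ge1$, and all variances and thresholds.

## 3 BFAI-PV Algorithm

The pair variance algorithm, BFAI-PV, takes a function $f$ as input and aims at the exponent $f(H(\mu))$. It works on a finite set $G\subset\Theta$ that contains at least two different answers. After pulling arms $I_1,\dots,I_t$ and observing $X_1,\dots,X_t$, it scores each $\theta\in G$ by

$$
Z_t(\theta)=e^{tf(H(\theta))}L_t(\theta),\qquad L_t(\theta)=\prod_{l\le t}\exp\Big(\langle\theta_{I_l},X_l\rangle_{I_l}-\tfrac12\|\theta_{I_l}\|_{I_l}^2\Big).
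$$

Here $L_t$ is the likelihood ratio against the model with all means zero. Because of the first factor, an instance with a larger target exponent needs more evidence to be dismissed.

> **Algorithm 1 (BFAI-PV).** Input: $n$, $f$, $G$ and $p>0$.
>
> For $t=0,\dots,n-1$:
> 1. Define a distribution on $G\times G$ by $\pi_t(\theta,\theta')\propto Z_t(\theta)^pZ_t(\theta')^p\,\mathbf 1\{I^*(\theta)\ne I^*(\theta')\}$.
> 2. Compute $\bar\theta=\mathbb E_{\pi_t}\theta$ and $V_i=\mathbb E_{\pi_t}d_i(\theta,\bar\theta)^2$ for each $i\in A$.
> 3. Pull an arm with the largest $V_i$.
>
> Output the answer of a maximizer of $Z_n$.

Under $\pi_t$, two instances are drawn from a tempered and reweighted posterior, conditionally on having different answers. The algorithm pulls the arm whose means vary most under this distribution.

By default, $p=n^{-1/2}$, and $G=G_n$ consists of all $\theta\in\Theta$ with coordinates in $n^{-1}\mathbb Z$ such that $\max_i\|\theta_i\|_i\le\ln n$ and $f(H(\theta))\le\ln^2n$. For the finitely many $n$ at which $G_n$ has fewer than two answers, any rule may be used. The grid is exponentially large in $k(m+1)$. The algorithm serves to establish attainability and is not computationally efficient.

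## 4 Theoretical Results

We begin with the limit that applies to all algorithms.

**Theorem 4.1.** *Let $R\ge2$ and $\tau=(R^{1/k}-1)^{1/3}$. Then*

$$
\rho_k(R)\ge k\Big(\frac{\tau}{1+\tau}\Big)^3.\tag{4.1}
$$

*Moreover, $\rho_k=k$, and uniform allocation attains this price. If $\Theta_0$ is excluded, (4.1) holds with $k-1$ in place of $k$ throughout, and the price of $\Theta\setminus\Theta_0$ lies in $[k-1,k]$.*

Thus, for every algorithm and every $\epsilon>0$, there is an instance with $\Lambda\le(1+\epsilon)\Gamma/k$. The factor of order $k/\ln k$ by which adaptive sampling improves the worst-case guarantee in BAI disappears when one constraint is added.

Next, we ask which exponents can be guaranteed regardless of the number of arms.

**Theorem 4.2.** *Let $f:(0,\infty)\to[0,\infty)$.*

1. *Suppose that $f$ is positive and nonincreasing, and that for infinitely many $k$ some algorithm satisfies $\Lambda\ge f(H)$ on $\Theta\setminus\Theta_0$. Then $\int_0^\infty f(h)\,dh\le1$.*
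2. *Suppose that $f$ is convex and*
$$
\int_0^\infty f(h)\,dh+4\sup_{h>0}hf(h)\le1.\tag{4.2}
$$
*Then, for every $k$, BFAI-PV satisfies $\Lambda\ge f(H)$ on $\Theta$.*

Since $hf(h)$ is the targeted fraction of $\Gamma$, the two conditions nearly coincide for convex targets when this fraction is small.

For example, $f(h)=c/(h(1+|\ln h|))$ is nonincreasing and has infinite integral, so part 1 excludes it for every $c>0$. On the other hand, let $f(h)=g(u)/(3h)$, where $u=\ln h$ and $g(u)=1/(4+u^2)$. This function is convex, since

$$
3h^3f''(h)=g^2\,(2u^2+6u+6+8u^2g)>0.
$$

The left side of (4.2) equals $(\pi/2+1)/3<1$. This gives the exponent $\Gamma/(12+3\ln^2\Gamma)$ stated in the introduction.

**Theorem 4.3.** *For all $k\ge2$ and $R\ge2$,*

$$
\tfrac18\min\{k,\ln R\}\le\rho_k(R)\le\min\{k,\ \ln R+6\}.
$$

*Moreover, $\liminf_{k\to\infty}\rho_k(R)\ge\ln R$.*

A price proportional to $k$ therefore requires $R$ to be exponential in $k$. Knowing the single number $\Gamma$ within a factor of two reduces the price from $k$ to less than $7$.

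## 5 Numerical Example

The table evaluates the bounds for $k=50$, the number of arms in the first four experiments of Yang et al. In the instances behind (4.1), the standardized constraint violations of arms $2,\dots,k$ decrease geometrically with ratio $R^{1/(2k)}$. The entries come from the formulas above, not from simulation.

| $R$ | Ratio of consecutive violations | Lower bound on $\rho_{50}(R)$ | Upper bound |
|---|---|---|---|
| $2^{50}$ | $\sqrt2$ | 6.25 | 40.7 |
| $9^{50}$ | $3$ | 14.8 | 50 |
| $1001^{50}$ | $\sqrt{1001}$ | 37.5 | 50 |

For $R=10^4$, by contrast, the price is below $15.3$ for any number of arms and constraints.

## 6 Conclusion

The optimal posterior rate of BFAI carries over to the PFS only at a worst-case loss of a factor $k$. The loss comes from not knowing the difficulty of the instance. If the difficulty is known within a factor $R$, the worst-case loss over $k$ is $\ln R+O(1)$.

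We have not determined the additive constant, the leading constant when $k$ and $\ln R$ are comparable, or the exact value in $[k-1,k]$ when a feasible arm is promised. It is also open whether an efficient algorithm attains $\ln R+O(1)$.

## References

- Audibert, J.-Y., Bubeck, S. and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H. and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Bian, J. and Tan, V. Y. F. (2025). Asymptotically optimal linear best feasible arm identification with fixed budget. *UAI*.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
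- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Faizal, F. Z. and Nair, J. (2022). Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Golovin, D., Krause, A. and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.
- Hunter, S. R. and Pasupathy, R. (2013). Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing* 25.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Komiyama, J., Jang, K. and Honda, J. (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
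- Mukherjee, R. and Moharir, S. (2026). Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007.
- Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research* 68.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.
- Yang, L., Gao, S., Li, C. and Wang, Y. (2025). Stochastically constrained best arm identification with Thompson sampling. arXiv:2501.03877.

## Appendix A Preliminaries

### A.1 Notations

For each $\theta\in\Theta$, fix a maximizer $\alpha(\theta)$ in (2.1). One exists because an infimum of linear functions is upper semicontinuous. Put $W_i(\theta)=H(\theta)\alpha_i(\theta)$, so that $\sum_iW_i=H$.

Since $\Theta_b$ is open and is not the whole space, $0<\Gamma<\infty$. On $\Theta_b$, the function $\sqrt\Gamma$ is a supremum of weighted distances to a fixed set. Each of them is 1-Lipschitz for the metric $\max_id_i$. Hence $H$ is continuous on $\Theta$.

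### A.2 Important Lemmas

**Lemma A.1** (Kaufmann et al., 2016, Lemma 1). *Let $N_i$ be the number of pulls of arm $i$. For any two instances $\mu,\mu'$ and any event $E$ determined by the run of the algorithm,*

$$
\sum_i\mathbb E_\mu[N_i]\,d_i(\mu,\mu')^2\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big)\ge\mathbb P_\mu(E)\ln\frac1{\mathbb P_{\mu'}(E)}-\ln2,
$$

*where $\mathrm{kl}$ is the binary relative entropy.*

**Lemma A.2** (Hoeffding's lemma). *If $Y$ takes values in an interval of length $c$, then $\ln\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2c^2/8$.*

The next lemma says that two arms always suffice to refute an answer.

**Lemma A.3.** *Let $x\notin\Theta_b$. There is a set $S\subset A$ with $|S|\le2$, depending only on $b$ and $x$, such that every $\theta\in\Theta_b$ satisfies*

$$
\sum_{i\in S}W_i(\theta)d_i(\theta,x)^2\ge1,\qquad\text{and hence}\qquad\sum_{i\in S}\sqrt{W_i(\theta)}\,d_i(\theta,x)\ge1.
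$$

*If $x\in\Theta_c$, one can take $S=\{b,c\}\setminus\{0\}$.*

*Proof.* If $b=0$, let $S$ consist of an arm that is feasible in $x$. If $b\ge1$ and arm $b$ is not strictly feasible in $x$, let $S=\{b\}$. Otherwise some arm $i\ne b$ is feasible in $x$ and has $x_{i0}\ge x_{b0}$, and we let $S=\{b,i\}$.

In each case, every point that agrees with $x$ on the arms in $S$ lies outside $\Theta_b$. When $x\in\Theta_c$, the set $\{b,c\}\setminus\{0\}$ has the same property, by the definition of $\Theta_c$. Apply (2.1) to the point that equals $x$ on $S$ and $\theta$ elsewhere. ∎

## Appendix B Proof of Theorem 4.1

### B.1 The instances

Let $\ell=k$, or $\ell=k-1$ if $\Theta_0$ is excluded. Fix positive numbers $u_1,\dots,u_\ell$, $v_1,\dots,v_\ell$ and $M$. Define $\mu^0$ by

$$
\mu^0_{i0}=-iM\quad(i\le k),\qquad \mu^0_{i1}=\gamma_1+\sqrt2\,\sigma_{i1}v_i\quad(i\le\ell),
$$

and set every remaining constraint mean to $\gamma_j-M$. Its answer is $0$ if $\ell=k$, and $k$ if $\ell=k-1$.

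For $1\le b\le\ell$, obtain $\mu^b$ from $\mu^0$ by changing the single mean $\mu_{b1}$ to $\gamma_1-\sqrt2\,\sigma_{b1}u_b$. The answer of $\mu^b$ is $b$.

**Proposition B.1.** *As $M\to\infty$,*

$$
H(\mu^0)\to\sum_{i\le\ell}v_i^{-2},\qquad H(\mu^b)\to u_b^{-2}+\sum_{i<b}v_i^{-2}.\tag{B.1}
$$

*For every $M$, any algorithm with $\Lambda(\mu^0)>0$ satisfies*

$$
\sum_{b=1}^{\ell}\frac{\Lambda(\mu^b)}{(u_b+v_b)^2}\le1.\tag{B.2}
$$

*Proof.* Consider (2.2) for $\mu^b$ with $M$ large. An arm $i<b$ contributes the term $\alpha_iv_i^2$, and arm $b$ contributes $\alpha_bu_b^2$. The max–min of these terms alone is $(u_b^{-2}+\sum_{i<b}v_i^{-2})^{-1}$, which is therefore an upper bound on $\Gamma(\mu^b)$.

For any fixed $\alpha$ with positive entries, all other terms tend to infinity with $M$. Such $\alpha$ are dense in the simplex, so the upper bound is the limit. The same argument applies to $\mu^0$, with the terms $\alpha_iv_i^2$ for $i\le\ell$.

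Now apply Lemma A.1 to $\mu^0$, $\mu^b$ and the event $\{\hat I=I^*(\mu^0)\}$, which is an error under $\mu^b$. The two instances differ only in arm $b$, so

$$
(u_b+v_b)^2\,\mathbb E_{\mu^0}[N_b]\ge\big(1-\mathrm{PFS}_n(\mu^0)\big)\ln\frac1{\mathrm{PFS}_n(\mu^b)}-\ln2.
$$

Divide by $n(u_b+v_b)^2$ and sum over $b$. Since $\sum_bN_b\le n$ and $\mathrm{PFS}_n(\mu^0)\to0$, taking the lower limit gives (B.2). ∎

### B.2 Proof of Theorem 4.1

Put $q=R^{1/\ell}$ and $\tau=(q-1)^{1/3}$. Choose

$$
v_1^{-2}=q,\quad u_1^{-2}=1+\tau,\qquad v_b^{-2}=q^{b-1}\tau^3,\quad u_b^{-2}=q^{b-1}\tau\quad(b\ge2).
$$

Then $\sum_{i\le b}v_i^{-2}=q^b$. The limits in (B.1) are thus $H_0=R$ and $H_b=q^{b-1}(1+\tau)$ for $b\ge1$.

For every $b\ge1$ we have $v_b^{-2}\ge q^{b-1}\tau^3$ and $u_b^{-2}\ge q^{b-1}\tau$. Hence

$$
H_b\,(u_b+v_b)^2\le(1+\tau)\big(\tau^{-1/2}+\tau^{-3/2}\big)^2=\Big(\frac{1+\tau}{\tau}\Big)^3.\tag{B.3}
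$$

Since $1+\tau\le\max\{2,q\}\le R$, the smallest of $H_0,\dots,H_\ell$ is $1+\tau$. The largest is $\max\{R,R(1+\tau)/q\}$, which is less than $R(1+\tau)$. We can therefore multiply all $u_b$ and $v_b$ by a common factor so that all the limits lie in $(h_0,Rh_0)$. This leaves (B.3) unchanged. For large $M$, all $\ell+1$ instances then belong to the class that defines $\rho_k(R)$.

Suppose that an algorithm has $\Lambda\ge\Gamma/r$ on this class, with $0<r<\infty$. By (B.2),

$$
r\ge\sum_{b=1}^{\ell}\frac1{H(\mu^b)(u_b+v_b)^2}.
$$

Letting $M\to\infty$ and using (B.3) gives $r\ge\ell(\tau/(1+\tau))^3$. This proves both versions of (4.1). Letting $R\to\infty$ shows that the price without a restriction on $H$ is at least $\ell$.

For the upper bound, pull every arm $N=\lfloor n/k\rfloor$ times and output the answer of the sample means $\hat\mu$, which lie in $\Theta$ almost surely. By (2.1) and $\alpha_i\le1$, an error implies $\sum_id_i(\mu,\hat\mu)^2\ge\Gamma(\mu)$. The variable $2N\sum_id_i(\mu,\hat\mu)^2$ is chi-squared with $k(m+1)$ degrees of freedom. Hence $\Lambda(\mu)\ge\Gamma(\mu)/k$. ∎

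## Appendix C Proof of Theorem 4.2

Part 2 rests on the following inequality. It says that the arm pulled by BFAI-PV has enough variance to pay for the average target exponent.

**Proposition C.1.** *Let $f\ge0$ be convex and satisfy (4.2). Let $(\theta,\theta')$ have a distribution on $G\times G$ proportional to $g(\theta)g(\theta')\mathbf 1\{I^*(\theta)\ne I^*(\theta')\}$, where $g>0$. Put $\bar\theta=\mathbb E\theta$ and $V=\max_i\mathbb E\,d_i(\theta,\bar\theta)^2$. Then $\mathbb Ef(H(\theta))\le V$.*

### C.1 Proof of Proposition C.1

Note that $V>0$, since $\theta$ takes at least two values. We treat separately the instances that do not share an answer with $\bar\theta$ and those that do.

**Lemma C.1.** *Let $x$ be any point, and let $\nu$ be a finitely supported nonnegative measure on $\{\theta\in\Theta:x\notin\Theta_{I^*(\theta)}\}$. If $\int d_i(\theta,x)^2\,d\nu\le V$ for all $i$, then*

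$$
\nu(\Theta)^2\le2V\int H\,d\nu.
$$

*Proof.* Let $c(\theta,\theta')=\sum_iW_i(\theta)\,d_i(\theta',x)^2$ and $w_b=\nu(\Theta_b)$. Since $\sum_iW_i=H$,

$$
\iint c\,d\nu\,d\nu\le V\int H\,d\nu.\tag{C.1}
$$

First suppose that $\theta\in\Theta_b$ and $\theta'\in\Theta_{b'}$ with $b\ne b'$. The point $z=\theta+\theta'-x$ lies outside at least one of $\Theta_b$ and $\Theta_{b'}$. Also $d_i(\theta,z)=d_i(\theta',x)$ and $d_i(\theta',z)=d_i(\theta,x)$. Lemma A.3 therefore gives $c(\theta,\theta')+c(\theta',\theta)\ge1$. Such pairs contribute at least $\frac12\sum_{b\ne b'}w_bw_{b'}$ to the left side of (C.1), where the sum is over ordered pairs.

Next fix $b$ with $w_b>0$, and take the set $S$ of Lemma A.3 for $b$ and $x$. With all integrals over $\Theta_b$, two applications of the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\iint c\,d\nu\,d\nu&\ge\sum_{i\in S}\int W_i\,d\nu\int d_i(\theta,x)^2d\nu\ \ge\ \sum_{i\in S}\Big(\int\sqrt{W_i}\,d_i(\theta,x)\,d\nu\Big)^2\\
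&\ge\frac12\Big(\int\sum_{i\in S}\sqrt{W_i}\,d_i(\theta,x)\,d\nu\Big)^2\ \ge\ \frac{w_b^2}{2}.
\end{aligned}
$$

Adding all contributions, the left side of (C.1) is at least $\nu(\Theta)^2/2$. ∎

**Lemma C.2.** *In the setting of Proposition C.1, $\mathbb E[\Gamma(\theta)\mathbf 1\{\theta\in\Theta_a\}]\le4V$ for every answer $a$.*

*Proof.* Assume that $\mathbb P(\theta\in\Theta_a)>0$, and let $\mathbb P_a$ and $\mathbb E_a$ be conditional on this event. Under $\mathbb P_a$, the instances $\theta$ and $\theta'$ are independent. Put

$$
S=\{a,I^*(\theta')\}\setminus\{0\},\qquad \delta_i=d_i(\theta,\theta'),\qquad D=\max_i\mathbb E_a\delta_i^2.
$$

Multiplying the second inequality of Lemma A.3 by $\Gamma(\theta)$ gives

$$
\Gamma(\theta)\le\sum_i\sqrt{\Gamma(\theta)\alpha_i(\theta)}\;\mathbf 1\{i\in S\}\,\delta_i.
$$

The set $S$ depends only on $\theta'$ and has at most two elements. By independence and the Cauchy–Schwarz inequality,

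$$
\mathbb E_a\Gamma(\theta)\le\sqrt D\sum_i\sqrt{\mathbb E_a[\Gamma(\theta)\alpha_i(\theta)]\;\mathbb P_a(i\in S)}\le\sqrt{2D\,\mathbb E_a\Gamma(\theta)}.
$$

Thus $\mathbb E_a\Gamma(\theta)\le2D$.

Finally, $\theta\in\Theta_a$ implies $\theta'\notin\Theta_a$, and $\theta,\theta'$ have the same unconditional law. Hence

$$
\mathbb E[\delta_i^2\mathbf 1\{\theta\in\Theta_a\}]\le2\mathbb E[d_i(\theta,\bar\theta)^2\mathbf 1\{\theta\in\Theta_a\}]+2\mathbb E[d_i(\theta',\bar\theta)^2\mathbf 1\{\theta'\notin\Theta_a\}]=2\mathbb E\,d_i(\theta,\bar\theta)^2.
$$

So $\mathbb P(\theta\in\Theta_a)D\le2V$, and the claim follows. ∎

We now prove the proposition. Let $\nu$ be the law of $\theta$ restricted to $\{\theta:\bar\theta\notin\Theta_{I^*(\theta)}\}$. For $s>0$, apply Lemma C.1 with $x=\bar\theta$ to the restriction of $\nu$ to $\{H\le s\}$. If this restriction has mass $w$, then

$$
\int(s-H)_+\,d\nu\le sw-\frac{w^2}{2V}\le\frac{Vs^2}{2}.\tag{C.2}
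$$

A nonnegative, convex and integrable function on $(0,\infty)$ can be written as $f(h)=\int(s-h)_+\,\lambda(ds)$, where $\lambda=f''$ is a nonnegative measure. By Tonelli's theorem, $\int_0^\infty f=\int(s^2/2)\,\lambda(ds)$. Integrating (C.2) against $\lambda$ therefore gives

$$
\int f(H)\,d\nu\le V\int_0^\infty f.
$$

The instances omitted from $\nu$, if any, all belong to the single set $\Theta_a$ that contains $\bar\theta$. Since $f(H)\le\Gamma\sup_hhf(h)$, Lemma C.2 bounds their contribution by $4V\sup_hhf(h)$. Adding the two bounds and using (4.2) completes the proof. ∎

### C.2 A finite-budget bound

**Proposition C.2.** *Let $f\ge0$ be convex and satisfy (4.2). Suppose that $B\ge1$, that $\|\theta_i\|_i\le B$ and $f(H(\theta))\le B^2$ for all $\theta\in G$ and $i\in A$, and that $0<p\le1/(8B^2)$. Then, for every $\mu\in G$, BFAI-PV satisfies*

$$
\mathrm{PFS}_n(\mu)\le\exp\Big(-nf(H(\mu))+\frac{\ln|G|}{p}+4(m+3)pB^4n\Big).
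$$

*Proof.* Let $\mathbb E^\circ$ denote expectation when all means are zero, and define

$$
\Phi_t=\Big(\sum_{\theta,\theta'\in G:\ I^*(\theta)\ne I^*(\theta')}Z_t(\theta)^pZ_t(\theta')^p\Big)^{1/(2p)}.
$$

Then $\Phi_0\le|G|^{1/p}$. If the output differs from $I^*(\mu)$, some $\theta$ with a different answer has $Z_n(\theta)\ge Z_n(\mu)$, and so $\Phi_n\ge Z_n(\mu)$. Consequently,

$$
\mathrm{PFS}_n(\mu)=\mathbb E^\circ\big[L_n(\mu)\mathbf 1\{\hat I\ne I^*(\mu)\}\big]\le e^{-nf(H(\mu))}\,\mathbb E^\circ\Phi_n.\tag{C.3}
$$

Condition on the first $t$ rounds. Let $i$ be the next arm pulled and $X$ its sample, and put

$$
y(\theta)=\langle\theta_i,X\rangle_i-\tfrac12\|\theta_i\|_i^2+f(H(\theta)),\qquad Y=\tfrac12\big(y(\theta)+y(\theta')\big).
$$

Then $\Phi_{t+1}/\Phi_t=(\mathbb E_{\pi_t}e^{2pY})^{1/(2p)}$. For fixed $X$, the variable $Y$ lies in an interval of length $2B(\|X\|_i+B)$. By Lemma A.2,

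$$
\ln\frac{\Phi_{t+1}}{\Phi_t}\le\langle\bar\theta_i,X\rangle_i-\tfrac12\|\bar\theta_i\|_i^2+\big(\mathbb E_{\pi_t}f(H(\theta))-V_i\big)+pB^2(\|X\|_i+B)^2.
$$

The algorithm maximizes $V_i$, so $\mathbb E_{\pi_t}f(H(\theta))-V_i\le0$ by Proposition C.1.

The exponential of the first two terms is the density that shifts the mean of $X$ from $0$ to $\bar\theta_i$, and $\|\bar\theta_i\|_i\le B$. With $\xi$ a standard normal vector in $\mathbb R^{m+1}$, the conditional expectation of $\Phi_{t+1}/\Phi_t$ is therefore at most

$$
\mathbb E\,e^{pB^2(|\xi|+2B)^2}\le e^{8pB^4}(1-4pB^2)^{-(m+1)/2}\le e^{4(m+3)pB^4}.
$$

Here we used $(|\xi|+2B)^2\le2|\xi|^2+8B^2$ and $-\ln(1-x)\le2x$ for $0\le x\le1/2$. Iterating over $t$ and substituting in (C.3) proves the bound. ∎

### C.3 Proof of Theorem 4.2

*Part 1.* Use the instances of Appendix B.1 with $\ell=k-1$, $v_b^{-2}=\eta^2$ and $u_b^{-2}=\eta$, where $\eta>0$. For large $M$, (B.1) gives $H(\mu^b)\le2\eta+(b-1)\eta^2$. Also $(u_b+v_b)^2=(1+\sqrt\eta)^2/\eta^2$.

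Since $f$ is positive, $\Lambda(\mu^0)>0$. Since $f$ is nonincreasing, (B.2) gives

$$
(1+\sqrt\eta)^2\ge\sum_{b=1}^{\ell}\eta^2f\big(2\eta+(b-1)\eta^2\big)\ge\int_{2\eta}^{2\eta+\ell\eta^2}f(h)\,dh.
$$

Let $k\to\infty$ along the given values, and then let $\eta\to0$.

*Part 2.* Fix $\mu\in\Theta_b$, and let $\mu^{(n)}$ be obtained by rounding its coordinates to $n^{-1}\mathbb Z$. The set $\Theta_b$ is open and $f\circ H$ is continuous. Hence $\mu^{(n)}\in G_n\cap\Theta_b$ for large $n$, and $f(H(\mu^{(n)}))\to f(H(\mu))$.

Apply Proposition C.2 with $B=\ln n$ and $p=n^{-1/2}$. Since $\ln|G_n|=O(\ln n)$,

$$
\mathrm{PFS}_n(\mu^{(n)})\le\exp\big(-nf(H(\mu))+o(n)\big).
$$

It remains to pass from $\mu^{(n)}$ to $\mu$. Fix $r>1$ and put $Q=L_n(\mu)/L_n(\mu^{(n)})$. Conditioning round by round gives

$$
\mathbb E_{\mu^{(n)}}Q^r\le\exp\Big(nr(r-1)\max_id_i(\mu,\mu^{(n)})^2\Big)=e^{O(1/n)}.
$$

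The two instances have the same error event, so Hölder's inequality gives

$$
\mathrm{PFS}_n(\mu)\le\mathrm{PFS}_n(\mu^{(n)})^{1-1/r}\,e^{O(1/n)}.
$$

Thus $\Lambda(\mu)\ge(1-1/r)f(H(\mu))$. Let $r\to\infty$. ∎

## Appendix D Proof of Theorem 4.3

In (4.1) we have $k\tau^3=k(R^{1/k}-1)\ge\ln R$ and $(1+\tau)^3\le8\max\{1,\tau^3\}$. This gives $\rho_k(R)\ge\frac18\min\{k,\ln R\}$. It also gives $\rho_k(R)\ge(\ln R)/(1+\tau)^3$, and $\tau\to0$ as $k\to\infty$.

The bound $\rho_k(R)\le k$ follows from Theorem 4.1. For the other upper bound, put $h_1=Rh_0$ and extend $1/h$ beyond $[h_0,h_1]$ by its tangents:

$$
f_0(h)=\begin{cases}(2h_0-h)/h_0^2,&h\le h_0,\\ 1/h,&h_0\le h\le h_1,\\ (2h_1-h)_+/h_1^2,&h\ge h_1.\end{cases}
$$

This function is convex, its integral is $\frac32+\ln R+\frac12$, and $\sup_hhf_0(h)=1$. Hence $f=f_0/(\ln R+6)$ satisfies (4.2). By Theorem 4.2, BFAI-PV has $\Lambda(\mu)\ge\Gamma(\mu)/(\ln R+6)$ whenever $h_0\le H(\mu)\le Rh_0$. ∎
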